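# How Often Must a Gradient Sketch Be Rehashed?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sketch-based federated learning compresses a $d$-dimensional update into $m=d/r$ linear measurements, and FedSSA replaces its sketch in every round. We ask how many replacements are necessary when the server may choose sketches adaptively and spend many rounds on each. Our results are worst-case bounds in high dimension, for integer $r\ge2$ and for methods that observe loss values and sketched gradients. For quadratics with condition number $\kappa$, the answer is of order $r\sqrt\kappa\log(1/\varepsilon)$, and our bounds are within a factor approaching two as $\kappa$ and $1/\varepsilon$ grow. For smooth nonconvex losses it is $\Theta(rL\Delta/\varepsilon^2)$, which is the order FedSSA uses with noiseless gradients. For Lipschitz convex losses, reuse helps quadratically: a new method with Gaussian sketches lowers the count from $O(r/\varepsilon^2)$ to the optimal $\Theta(r/\varepsilon)$ and keeps $O(r/\varepsilon^2)$ rounds. The lower bounds assume at most $cd$ rounds, for a small $c$ independent of $d$. For quadratics, such a restriction is necessary.**

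## I. Introduction

Linear sketches suit federated learning (FL) with secure aggregation or additive homomorphic encryption, because the sum of the sketches is the sketch of the sum [1], [2]. However, a fixed sketch never sees the part of a gradient that lies in its kernel. FedSSA [1] addresses this with *periodic rehashing*, which distributes new hash functions in every round.

Rehashing has both a benefit and a cost. Without it, the test accuracy reported in [1, Exp#5] falls from 85.08% to 61.89% at high compression. With it, hashing takes about 14.8% of client computation, nearly all of the time spent outside training [1, Exp#6]. It is therefore natural to try keeping each sketch for many rounds.

Existing theory does not say how much this can save. Counting dimensions only shows that about $r$ sketches are needed. Lower bounds for compressed optimization [3] and linear systems [5]–[8] count rounds or queries. They leave open whether extra rounds can replace rehashes.

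In this paper, we determine the order of the number of rehashes for three classes of losses. An *epoch* is a maximal run of rounds that use the same sketch. Table I summarizes the results, and Section IV gives the full conditions.

| Loss | Epochs necessary | Epochs sufficient |
|---|---|---|
| Quadratic ($\kappa$ and $1/\varepsilon$ large) | $\approx\frac14(r-1)\sqrt\kappa\ln\frac1\varepsilon$ | $\approx\frac12(r-1)\sqrt\kappa\ln\frac1\varepsilon$ |
| $L$-smooth, initial gap $\Delta$ | $\Omega(rL\Delta/\varepsilon^2)$ | $O(rL\Delta/\varepsilon^2)$ |
| $G$-Lipschitz convex, radius $R$ | $\Omega(rGR/\varepsilon)$ | $O(rGR/\varepsilon)$ |

Table I: Number of epochs for large $d$ and at most $cd$ rounds.

Our contributions are the three lower bounds and the last upper bound. The first two upper bounds follow from standard methods.

## II. Background and Motivation

### A. Sketched Methods

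Throughout, $r=d/m\ge2$ is an integer. Absolute constants $C$ may change between lines.

In round $t$, a *sketched method* chooses a model $w_t\in\mathbb R^d$ and a matrix $S_t\in\mathbb R^{m\times d}$, and receives
$$F(w_t)\qquad\text{and}\qquad S_t\nabla F(w_t).$$
Its choices and its output $\hat w$ are arbitrary measurable functions of earlier answers and a random seed. On every run it uses at most $T$ rounds and $P$ epochs. Returning to an old sketch starts a new epoch. Our upper bounds do not use the loss values.

**Relation to FedSSA.** With identical clients, exact gradients and one local step, FedSSA is a sketched method. Its rounding is a random post-processing of the sketch, which the server can simulate. Theorem 2 also covers several local steps.

### B. Why Reuse Might Help

One long epoch can upload far more than a whole training run normally does. In fact, $r$ epochs of $d+1$ rounds recover any quadratic exactly: query $0,e_1,\dots,e_d$ under each coordinate block. A lower bound must therefore limit the rounds. We allow a number linear in $d$, whereas the experiments of [1] have $T\le1000$ and $d>6\times10^6$.

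## III. Overview

### A. Challenges

**Challenge 1 (C1): Adaptivity within an epoch.** A sketched gradient is correlated with the true gradient. A method can follow it immediately, so one epoch may advance through many links of a standard hard instance.

**Challenge 2 (C2): Loss of independence.** Once a sketch is reused, the gradients depend on it. The unbiasedness argument of [1] no longer applies, and the gradient may drift into the kernel.

### B. Our Solution

**A delay inequality.** To address C1 for quadratics, we use a random Hessian. A direction first queried in the last $k$ epochs has had at most a $k/r$ fraction of its image sketched. This gives a recurrence for the distance from the minimizer to the span of all queries. For nonconvex losses, we instead build a chain whose next link is visible only near one hidden point.

**Paired sketches.** To address C2, we reuse one sketch to solve a proximal problem and use a fresh one for the momentum step. After smoothing, a Gaussian comparison shows that the averaged gradient cannot hide in the kernel of the first sketch.

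## IV. Design and Analysis

We state the results here and prove them in Appendices B–D.

### A. Quadratic Losses

**Theorem 1.** *Fix $r$, $\kappa>1$ and $\delta\in(0,1)$. There are $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$ and $\varepsilon\in(0,1)$. Suppose a sketched method with $T\le cd$ achieves $\|\hat w-w_*\|\le\varepsilon\|w_*\|$ with probability at least $1/2$ on every quadratic with Hessian spectrum in $[1,\kappa]$, where $w_*$ is the minimizer. Then*
$$P\ge(r-1)\left[(1-\delta)\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}\ln\frac1\varepsilon-1\right].$$
*Conversely, with $k=\lceil\frac12\sqrt\kappa\ln\frac2\varepsilon\rceil$, this accuracy is achievable in $rk$ rounds and $1+(r-1)k$ epochs.*

### B. Smooth Nonconvex Losses

Here a round may return the sketch of the update made by $E$ local gradient steps of size $\eta$, for any $E\eta\le1/(8L)$. This includes all step sizes allowed in [1, Theorem 4].

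**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $M=L\Delta/\varepsilon^2\ge C$ and $d\ge CM\ln d$. Suppose a method achieves $\|\nabla F(\hat w)\|\le\varepsilon$ with probability at least $1/2$ on every $L$-smooth $F$ with $F(0)-\inf F\le\Delta$. Then*
$$\frac Pr+\frac Td\ge cM.$$
*Conversely, suppose all $K$ clients participate and have independent unbiased stochastic gradients of variance at most $\sigma_L^2$. Then $O(rM)$ epochs of $O(1+\sigma_L^2/(K\varepsilon^2))$ rounds suffice.*

### C. Lipschitz Convex Losses

Let $f$ be convex and $G$-Lipschitz, with a minimizer $w_*$ of norm at most $R$.

**Protocol.** Rescale so that $G=R=1$ and $\varepsilon\le1$. Set
$$\nu=\frac\varepsilon3,\quad \eta=\frac\nu{4r},\quad n=\Big\lceil\frac C\varepsilon\Big\rceil,\quad J=\Big\lceil\frac{34r}\varepsilon\Big\rceil,\quad \alpha_k=\frac{k\eta}{32r},\quad A_k=\sum_{j\le k}\alpha_j .$$
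Write $\Theta_i=i(i+1)/2$ and $\theta_i=i/\Theta_n$. Sketches have independent $N(0,1/m)$ entries, and $\xi_i,\xi_i'$ are fresh standard Gaussian vectors. Start from $w_0=z_0=0$ and repeat the following for $k=1,\dots,J$.

- **Step (1): Interpolation.** Set $y=(A_{k-1}w_{k-1}+\alpha_kz_{k-1})/A_k$.
- **Step (2): Search epoch.** Draw $S$ and set $\bar s_0=0$. For $i=1,\dots,n$, compute
$$a_i=-\eta\bar s_{i-1},\quad x_i=y+S^{\top}a_i,\quad s_i=S\nabla f(x_i+\nu\xi_i/\sqrt d),\quad \bar s_i=\Theta_i^{-1}\sum_{j\le i}js_j.$$
- **Step (3): Replay epoch.** Draw $S'$ and use $n$ rounds to obtain
$$\hat g=S'^{\top}\sum_i\theta_iS'\nabla f(x_i+\nu\xi_i'/\sqrt d).$$
- **Step (4): Update.** Set $w_k=\sum_i\theta_ix_i$ and $z_k=z_{k-1}-\alpha_k\hat g$.

The output is $w_J$. Almost surely, $f$ is differentiable at every query.

**Theorem 3.** *Let $M=GR/\varepsilon\ge1$.*

*(a) If $m\ge CM^2\ln d$, the protocol achieves $\mathbb Ef(w_J)-f(w_*)\le\varepsilon$ with $O(rM)$ epochs of $O(M)$ rounds each.*

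*(b) Fix $r$ and $M\ge C$. There is $c>0$ such that, for large $d$, any sketched method with $T\le cd$ that reaches error $\varepsilon$ with probability at least $1/2$ on every such $f$ has $P\ge rM/C$.*

## V. Implications for FedSSA

**Noiseless smooth losses.** With one local step, FedSSA without rounding needs $O(rL\Delta/\varepsilon^2)$ rounds. By Theorem 2, even a small constant times $m$ rounds per sketch saves only a constant factor in rehashes. With noisy gradients, the rehashing period can grow in proportion to the variance.

**Nonsmooth convex losses.** Subgradient descent with a fresh sketch per round uses $O(rM^2)$ rounds and equally many epochs. Theorem 3 keeps this order of rounds and rehashes once every $\Theta(M)$ rounds.

**Limitations.** We report no experiments, and most constants are not optimized. The upper bounds ignore rounding. Theorem 3(a) is proved for Gaussian sketches, not Hadamard sketches. Only Theorem 2 covers several local steps.

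## VI. Related Work

**Compression and subspace methods.** Huang et al. [3] prove round lower bounds for zero-respecting methods against a worst-case compressor. Lee and Sidford [4] prove a lower bound for span methods with random coordinates. Our methods choose their own sketches, obey no span condition, and are charged for changes of sketch.

**Lower-bound techniques.** The matrix-vector complexity of positive definite systems is studied in [5]–[8], where [7], [8] obtain $\Omega(\sqrt\kappa\log(1/\varepsilon))$. Exposing only the queried part of a random matrix is a known technique [6], [7]. Our addition is to sort the unexposed part by age. The random chain and the treatment of distant queries in Theorem 2 are modeled on Carmon et al. [9].

**Nonsmooth optimization.** Gradient sliding [10] and the method of Thekumparampil et al. [11] use many subgradient steps to save calls to a more expensive operation. The latter accelerates on the Moreau envelope to save projections, and it is the closest precedent for our protocol. Both use full subgradients. We also borrow randomized smoothing [12], dual averaging [13] and the momentum step of accelerated coordinate descent [14]. Nonsmooth random subspace methods appear in [15], [16], which study recovery error and query complexity.

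## VII. Conclusion

In high dimension and with at most $cd$ rounds, reusing a sketch saves only a constant factor in rehashes on worst-case quadratic and smooth nonconvex losses with exact gradients. On Lipschitz convex losses, it improves the dependence on accuracy from $\varepsilon^{-2}$ to the optimal $\varepsilon^{-1}$. The factor two in Theorem 1 and a Hadamard version of Theorem 3(a) remain open.

## Appendix A: Standard Facts

**(F1) Conditioning.** Make boundedly many adaptive linear measurements of an isotropic Gaussian vector, stopping according to the answers. Given the transcript, the component orthogonal to the measured directions is a centered isotropic Gaussian with the original variance. Similarly, adaptive orthonormal measurements of a uniform unit vector have the law of its first coordinates. Both statements follow by induction from rotation invariance.

**(F2) Singular values [17].** For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $\sigma_{\min}<\sqrt a-\sqrt b-t$ and $\sigma_{\max}>\sqrt a+\sqrt b+t$ has probability at most $e^{-t^2/2}$.

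**(F3) Concentration [18].** A 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/C}$ under the standard Gaussian law. On the unit sphere of $\mathbb R^d$, the bound is $2e^{-dt^2/C}$.

**(F4) GOE [19].** Let $X$ be the centered symmetric Gaussian matrix with
$$\mathbb E[(u^{\top}Xq)(v^{\top}Xq')]=\big(\langle u,v\rangle\langle q,q'\rangle+\langle u,q'\rangle\langle q,v\rangle\big)/d.\tag{1}$$
In probability, $\|X\|\to2$ and the spectral distribution tends to the semicircle law. For $\lambda=\rho+1/\rho$ with $0<\rho<1$, that law integrates $(\lambda-x)^{-1}$ to $\rho$ and $(\lambda-x)^{-2}$ to $\gamma:=\rho^2/(1-\rho^2)$.

**(F5) Gordon's comparison [20], [21].** Let $\Gamma\in\mathbb R^{m\times d}$, $\zeta\in\mathbb R$, $h\in\mathbb R^m$ and $\xi\in\mathbb R^d$ be independent standard Gaussians. Over any finite set of pairs $(b,v)\in\mathbb R\times\mathbb R^d$,
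$$\mathbb E\max\big[b-\|\Gamma v\|-\zeta\|v\|\big]\le\mathbb E\max\big[b-\|h\|\|v\|+\langle\xi,v\rangle\big].$$
Since $\mathbb E|\zeta|+\mathbb E\big|\|h\|-\sqrt m\big|\le3$, the matrix $S=\Gamma/\sqrt m$ satisfies
$$\mathbb E\sup\big[b-\|Sv\|\big]\le\mathbb E\sup\Big[b-\|v\|+\frac{\langle\xi,v\rangle}{\sqrt m}\Big]+\frac{3\sup\|v\|}{\sqrt m}.\tag{2}$$
By separability and monotone convergence, (2) holds for any set with $v$ bounded and $b$ bounded above.

## Appendix B: Proof of Theorem 1

Take $X,\lambda,\rho,\gamma$ from (F4) and a fixed unit vector $b$. Put
$$H=\lambda I-X,\qquad F(w)=\tfrac12w^{\top}Hw-b^{\top}w,\qquad w_*=H^{-1}b.$$

**Lemma 1.** *Fix $r$ and $\rho,\tau\in(0,1)$. There is $c>0$ such that every sketched method with $T\le cd$ satisfies*
$$\|\hat w-w_*\|\ge\exp\Big(-\frac{P+r-1}{(1-\tau)\gamma(r-1)}\Big)\|w_*\|$$
*with probability $1-o(1)$ as $d\to\infty$, uniformly over methods.*

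*Proof.* Fix the seed, and count $\hat w$ as one more query in the last epoch. Let $V_e$ be the row space of the sketch in epoch $e$, with $V_e=\{0\}$ for $e\le0$. For $e\ge0$, let $Q_e$ be the span of $b$ and all queries through epoch $e$. For $e<0$, let $Q_e=\{0\}$. Then $\dim Q_e\le n:=\lfloor cd\rfloor+2$. Define
$$D_e=\operatorname{dist}(w_*,Q_e)^2.$$

Fix $e\ge0$ reached by the run. Let $\Pi$ project onto $Q_e$, let $\Pi^\perp=I-\Pi$, and let $X'$ be the compression of $X$ to $Q_e^\perp$. Projecting the equation $Hw_*=b$ gives
$$(\lambda I-X')\Pi^\perp w_*=y,\qquad y:=\Pi^\perp X\Pi w_*.\tag{3}$$
We bound $D_e$ below in terms of $\|y\|$, and then $\|y\|$ in terms of earlier distances.

**The unexplored block.** Fix $\lambda_0\in(2,\lambda)$ and put $h(x)=(\lambda-\min\{x,\lambda_0\})^{-2}$. This function is positive, nondecreasing and bounded by a constant $B$. By interlacing and (F4), simultaneously for all $e$,
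$$\operatorname{tr}h(X')\ge\operatorname{tr}h(X)-nB\ge(\gamma-cB-o(1))d$$
with probability $1-o(1)$.

Condition on the transcript through epoch $e$ and on $X|_{Q_e}$. The space $Y=\Pi^\perp XQ_e$ is now fixed, has dimension at most $n$, and contains $y$. By (F1) and (1), the law of $X'$ is rotation invariant.

Given its spectrum, $v^{\top}h(X')v$ for a fixed unit $v\in Y$ is a $2B$-Lipschitz function of a uniform unit vector. Its mean is $\operatorname{tr}h(X')/\dim Q_e^\perp$. Apply (F3) on a $1/4$-net of the unit sphere of $Y$, of size at most $9^n$. For small $c$, the deviation is at most $\tau\gamma/4$ on that whole sphere, except with probability $e^{-\Omega(d)}$. When $\|X\|\le\lambda_0$, we have $h(X')=(\lambda I-X')^{-2}$. For small $c$, (3) then yields
$$D_e\ge(1-\tau/2)\gamma\|y\|^2.\tag{4}$$

**The recently explored directions.** From the transcript, choose nested spaces $W_1\subset\dots\subset W_r=\mathbb R^d$ with
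$$\dim W_k=km,\qquad W_k\supseteq V_{e-k+1}+\dots+V_e.$$
For $1\le k<r$, define
$$U_k=Q_e\cap Q_{e-k}^\perp,\qquad \Lambda_k=W_{k+1}\cap W_k^\perp\cap Q_e^\perp\cap(XQ_{e-k})^\perp.$$
The spaces $\Lambda_k$ are mutually orthogonal and have dimension at least $m-2n$.

For one $k$, condition only on the transcript through epoch $e$ and on $X|_{Q_{e-k}}$. This fixes $U_k$ and $\Lambda_k$. Every revealed measurement has the form $v^{\top}Xq'$ with $q'\in Q_e$, where either $q'\in Q_{e-k}$ or $v\in W_k+Q_e$. By (1), each is orthogonal to the functional $u^{\top}Xq$ whenever $u\in\Lambda_k$ and $q\in U_k$.

By (F1), the block of $X$ from $U_k$ to $\Lambda_k$ therefore has independent $N(0,1/d)$ entries. By (F2), except with probability $e^{-n/2}$, its least squared singular value is at least
$$(\sqrt{m-2n}-2\sqrt n)^2/d\ge(1-\tau/2)/r$$
for small $c$ and large $d$.

The projection of $y$ onto $\Lambda_k$ is this block applied to the $U_k$-component of $w_*$. That component has squared norm $D_{e-k}-D_e$. Summing over $k$ and using (4) gives the delay inequality
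$$D_e\ge a\sum_{k=1}^{r-1}(D_{e-k}-D_e),\qquad a=\frac{(1-\tau)\gamma}r.\tag{5}$$
There are at most $nr$ pairs $(e,k)$. Hence (5) holds for all $e$ with probability $1-o(1)$.

**Solving the recurrence.** Let $\beta=2/(ar(r-1))$. We show by induction that $D_e\ge b_e:=\exp(-\beta(e+r-1))\|w_*\|^2$. This is clear for $1-r\le e<0$. For $e\ge0$, use (5) and $\exp(\beta k)\ge1+\beta k$:
$$(1+a(r-1))D_e\ge ab_e\sum_{k=1}^{r-1}(1+\beta k)=(1+a(r-1))b_e.$$
Since $\hat w$ lies in the last $Q_e$ and $e\le P$, the lemma follows. □

*Proof of Theorem 1.* Choose $\rho$ slightly below $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\tau$ small, so that
$$(1-\tau)\gamma\ge(1-\delta)\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}.$$
Then $(\lambda+2)/(\lambda-2)<\kappa$, so a fixed multiple of $F$ belongs to the class with probability $1-o(1)$. For large $d$, success and the conclusion of Lemma 1 occur together with positive probability. Taking logarithms gives the lower bound.

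For the upper bound, Chebyshev iteration with $k$ gradients has relative error at most $2\exp(-2k/\sqrt\kappa)$. Read each gradient in $r$ coordinate blocks, starting with the block last used. □

## Appendix C: Proof of Theorem 2

### A. The Hard Function

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/8]$ and 0 on $[1/4,\infty)$. Fix a smooth $\psi$ supported in $[-1/2,1/2]$, with $|\psi|\le1$ and $\psi(x)=x$ on $[-1/4,1/4]$. Put
$$C_0=\max|\chi'|+\max|\psi'|,\qquad\delta=\frac1{8(4C_0+5)}.$$
Choose a smooth $\sigma$ with $0\le\sigma'\le2$ that equals 0 on $(-\infty,\delta]$, $2x-4\delta$ on $[3\delta,1/2]$, and 1 on $[2/3,\infty)$. Let $q(x)=\int_0^x\sigma$.

For a uniformly random orthonormal family $u_1,\dots,u_N$, write $x_j=\langle u_j,w\rangle$ and $p_k=u_1+\dots+u_k$. With $B=8(3+C_0)\sqrt N$, define
$$z_k(w)=w-p_{k-1}-x_ku_k-\sum_{j>k}\sigma(x_j)u_j,$$
$$F(w)=\tfrac12\|w\|^2-\chi(\|w\|/B)\sum_jq(x_j)-4\delta\sum_k\chi(\|z_k(w)\|)\psi(x_k).$$
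We call the terms of the last sum *gates*.

**Lemma 2.** *$F$ is $L_0$-smooth for an absolute constant $L_0$, and $F(0)-\inf F\le N$. If $\|\nabla F(w)\|<\delta$, then $\|w\|<B/8$ and every $x_j\ge2/3$.*

*Proof.* On the support of gate $k$ we have $|x_k|\le1/2$, $x_j\ge3/4$ for $j<k$, and $\|w\|\le\sqrt N+1/4$. The supports are therefore disjoint. The map $z_k$ is 1-Lipschitz, and its Jacobian has an absolute Lipschitz constant. So the last term of $F$ has bounded Hessian and gradient norm at most $4\delta C_0$.

The sum $\sum_jq(x_j)$ lies in $[0,\sqrt N\|w\|]$, with gradient norm at most $\sqrt N$ and Hessian norm at most 2. By the product rule, the middle term has bounded Hessian and gradient norm at most $(1+C_0/4)\sqrt N$. This proves smoothness and shows that $\|\nabla F\|\ge1$ when $\|w\|\ge B/8$. Also $F(0)=0$ and $F\ge-N/2-4\delta$.

Now let $\|\nabla F(w)\|<\delta$, so that $\|w\|<B/8$. The vector $v=w-\sum_j\sigma(x_j)u_j$ satisfies
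$$\|v\|<(4C_0+1)\delta=1/8-4\delta.$$
Suppose $k$ is the first index with $x_k<2/3$. Since $\langle v,u_k\rangle=x_k-\sigma(x_k)$, the definition of $\sigma$ forces $|x_k|\le1/4$. Moreover, $z_k=v-\langle v,u_k\rangle u_k$ has norm below $1/8$. Hence
$$\langle\nabla F(w),u_k\rangle=x_k-\sigma(x_k)-4\delta\le3\delta-4\delta=-\delta,$$
a contradiction. □

Let $F_k$ be the same construction with only $u_1,\dots,u_k$ and with $B$ unchanged. It is $L_0$-smooth and stationary at $p_k$. The values and gradients of $F$ and $F_k$ agree at $w$ if
$$\|w\|\ge B/4,\qquad\text{or}\qquad\|w-p_k\|\ge\tfrac7{16}\ \text{ and }\ \max_{j>k}|x_j|\le\delta/2.\tag{6}$$
In the second case, $\sigma(x_j)$ and $q(x_j)$ vanish near $w$ for $j>k$. Gate $k+1$ vanishes because $\|z_{k+1}\|>1/4$, and later gates require $x_{k+1}\ge3/4$.

### B. The Lower Bound

Fix the seed and count the output as a last query. Divide the run greedily into *stages*, each meeting at most $\lfloor r/2\rfloor$ epochs and containing at most $\lfloor d/20\rfloor$ rounds. The number of stages is at most
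$$1+\frac P{\lfloor r/2\rfloor}+\frac{T+1}{\lfloor d/20\rfloor}.$$
Assume that $N\ge C$, $d\ge CN\ln d$ and $P/r+T/d\le N/C$. Then there are fewer than $N$ stages. Consider the simulated run that answers stage $k$ using $F_k$. We show that, with high probability, it is the true run.

**The current direction.** The vector $\nabla F_k(w)$ is a combination of $w,u_1,\dots,u_k$ whose coefficients depend only on their inner products. The same holds for local updates. Given $u_1,\dots,u_{k-1}$, the earlier stages are fixed, and stage $k$ depends on $u_k$ only through $S_tu_k$ and $\langle w_t,u_k\rangle$.

These are at most $0.55d$ adaptive measurements of a uniform unit vector in dimension at least $11d/12$. By (F1) and (F3), its unmeasured component has norm at least $1/2$, except with probability $e^{-\Omega(d)}$. On this event, every query of the stage satisfies $\|w_t-p_k\|\ge1/2$.

Since $\nabla F_k(p_k)=0$, a local step multiplies the distance to $p_k$ by at least $1-\eta L_0$. As $E\eta L_0\le1/8$, all local iterates stay at distance at least $7/16$.

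**The future directions.** Let $v_t$ be the normalized component of $w_t$ orthogonal to $u_1,\dots,u_k$, or zero if that component vanishes. It is determined by $u_1,\dots,u_k$. By (F3), for $j>k$,
$$\Pr\big[|\langle u_j,v_t\rangle|>2\delta/B\big]\le2e^{-d/(CN)}.$$
Local iterates lie in the span of $v_t,u_1,\dots,u_k$. Outside these events, any local iterate of norm at most $B/4$ has $|x_j|\le\delta/2$ for all $j>k$.

A union bound over at most $N^2d$ events shows that (6) holds throughout with probability above $1/2$. The two runs then coincide, and Lemma 2 gives $\|\nabla F(\hat w)\|\ge\delta$.

**Rescaling.** Take $s=2L_0\varepsilon/(L\delta)$ and $N=\lfloor\delta^2M/(4L_0)\rfloor$. The loss $(Ls^2/L_0)F(w/s)$ is $L$-smooth and has gap at most $\Delta$. Its step-size restriction corresponds to the one used above, and its gradient at the output has norm at least $2\varepsilon$. This proves the lower bound.

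### C. The Upper Bound

Hold the model and the sketch fixed for $n$ rounds and average the answers. A Gaussian sketch gives an unbiased estimate with
$$\mathbb E\|S^{\top}Sv\|^2=(r+1+1/m)\|v\|^2\le2r\|v\|^2.\tag{7}$$
The unrounded sketch of [1] obeys the same upper bound. With step size $1/(2rL)$, the descent lemma shows that a uniformly chosen iterate satisfies
$$\mathbb E\|\nabla F\|^2\le\frac{4rL\Delta}P+\frac{\sigma_L^2}{Kn}.$$
Make each term at most $\varepsilon^2/4$ and apply Markov's inequality. □

## Appendix D: Proof of Theorem 3

### A. The Search Epoch

Let $f_s(w)=\mathbb Ef(w+s\xi/\sqrt d)$ and $F=f_\nu$. The function $F$ is convex, differentiable and 1-Lipschitz, with $f\le F\le f+\nu$. Since $|f_s-f_{s'}|\le|s-s'|$,
$$\mathbb EF(w+s\xi/\sqrt m)=f_{\sqrt{\nu^2+rs^2}}(w)\le F(w)+\frac{rs^2}{2\nu}.\tag{8}$$

Condition on the history before a search epoch. Define
$$w^+=\sum_i\theta_ix_i,\qquad\ell(w)=\sum_i\theta_i\big[F(x_i)+\langle\nabla F(x_i),w-x_i\rangle\big],\qquad g=\nabla\ell.$$
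Then $\ell\le F$. Put $\beta=1/n+\sqrt{(\ln d)/m}$.

**Lemma 3.** *If $m\ge C\ln d$, then $\mathbb E\|s_i\|^2\le8$ for every $i$.*

*Proof.* Compare the joint law of $S$ and the $i$-th query with the law in which that query is $y+\nu\xi/\sqrt d$, independently of $S$. By convexity, their relative entropy is at most $d\,\mathbb E\|S^{\top}a_i\|^2/(2\nu^2)$.

Under the second law, $m\|S\nabla f\|^2$ is dominated by a $\chi^2_m$ variable, so $\mathbb E\exp(m\|S\nabla f\|^2/4)\le2^{m/2}$. The entropy inequality $\mathbb E_\mu Z\le\mathrm{KL}(\mu\|\mu')+\ln\mathbb E_{\mu'}e^Z$ gives
$$\mathbb E\|s_i\|^2\le2\ln2+\frac1{8r}\mathbb E\big[\|S\|^2\|\bar s_{i-1}\|^2\big].$$
We have $\|\bar s_{i-1}\|\le\|S\|$ and $6r\ge(\sqrt r+2)^2$. By (F2) and Cauchy–Schwarz, the event $\|S\|^2>6r$ contributes at most $Cre^{-m/4}\le1/2$. Thus $\mathbb E\|s_i\|^2\le2+\frac34\mathbb E\|\bar s_{i-1}\|^2$, and induction finishes the proof. □

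**Lemma 4.** *If $m\ge C\ln d$, then $\mathbb E[F(w^+)-\ell(y)]\le-\frac\eta{16}\mathbb E\|g\|^2+C\eta\beta$.*

*Proof.* We first show a decrease in terms of $\|Sg\|$ and then compare $\|Sg\|$ with $\|g\|$.

**Decrease.** Expanding the recursion for $\bar s_i$ gives
$$i\Big[\langle s_i,a_i\rangle+\frac{\|a_i\|^2}{2\eta}\Big]=-\frac\eta2\Big[\Theta_i\|\bar s_i\|^2-\Theta_{i-1}\|\bar s_{i-1}\|^2\Big]+\frac{\eta i^2}{2\Theta_i}\|s_i-\bar s_{i-1}\|^2.$$
By convexity, $F(w^+)-\ell(y)\le\sum_i\theta_i\langle S\nabla F(x_i),a_i\rangle$. Given $S$ and the past, $s_i$ has mean $S\nabla F(x_i)$. Lemma 3 and $\sum_i\theta_i^2\le2/n$ therefore give $\mathbb E\|\bar s_n-Sg\|^2\le16/n$.

Sum the identity, divide by $\Theta_n$, and use Lemma 3 together with $\|\bar s_n\|^2\ge\frac12\|Sg\|^2-\|\bar s_n-Sg\|^2$. With $\bar a=\sum_i\theta_ia_i$, we obtain
$$\mathbb E\Big[F(w^+)+\frac{\|\bar a\|^2}{2\eta}\Big]\le\mathbb E\ell(y)-\frac\eta4\mathbb E\|Sg\|^2+\frac{C\eta}n.\tag{9}$$

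**Comparison with the full proximal step.** Let $x_\circ$ minimize $F(y+x)+\|x\|^2/(2\eta)$, with minimum value $\Phi$. Then $g_\circ=-x_\circ/\eta$ equals $\nabla F(y+x_\circ)$ and does not depend on $S$. Since $w^+=y+S^{\top}\bar a$, convexity and completing the square give
$$F(w^+)+\frac{\|\bar a\|^2}{2\eta}\ge F(y+x_\circ)+\eta\|g_\circ\|^2-\frac\eta2\|Sg_\circ\|^2.$$
The right side has mean $\Phi$. By (9),
$$\Phi\le\mathbb E\ell(y)-\frac\eta4\mathbb E\|Sg\|^2+C\eta\beta.\tag{10}$$

**A bound for all affine minorants.** Let $\ell'$ range over affine functions below $F$. Write $g'$ for the slope and $t=\|g'\|\le1$. Apply (2) with $b=\ell'(y)+\eta t^2$ and $v=2\eta tg'$. Since our random $\ell$ is one such function,
$$\mathbb E\big[\ell(y)+\eta\|g\|^2-2\eta\|g\|\|Sg\|\big]\le\mathbb E\sup_{\ell'}\Big[\ell'(y)-\eta t^2+\frac{2\eta t\langle\xi,g'\rangle}{\sqrt m}\Big]+\frac{6\eta}{\sqrt m}.$$

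Set $Z_t=F(y+x_\circ+2\eta t\xi/\sqrt m)$. Because $\ell'\le F$, the bracket on the right is at most $Z_t+t\|x_\circ\|-\eta t^2$. By (8) and $\eta=\nu/(4r)$,
$$\mathbb EZ_t\le F(y+x_\circ)+\eta t^2/2.$$
Also $t\|x_\circ\|-\eta t^2/2\le\|x_\circ\|^2/(2\eta)$. The bracket is therefore at most $\Phi+Z_t-\mathbb EZ_t$.

The variable $Z_t$ is $(2\eta/\sqrt m)$-Lipschitz in $\xi$ and $(2\eta\|\xi\|/\sqrt m)$-Lipschitz in $t$. Applying (F3) on a grid of spacing $1/d$ gives
$$\mathbb E\sup_{0\le t\le1}(Z_t-\mathbb EZ_t)\le C\eta\sqrt{(\ln d)/m}.$$
Using $2\|g\|\|Sg\|\le\frac12\|g\|^2+2\|Sg\|^2$, we conclude that
$$\mathbb E\ell(y)+\frac\eta2\mathbb E\|g\|^2-2\eta\,\mathbb E\|Sg\|^2\le\Phi+C\eta\beta.\tag{11}$$
Together, (10) and (11) yield $\mathbb E\|g\|^2\le4\,\mathbb E\|Sg\|^2+C\beta$. Substituting into (9) proves the lemma. □

### B. Proof of Theorem 3(a)

Given the search epoch, the replay satisfies $\mathbb E\hat g=g$. By (7), it also satisfies $\mathbb E\|\hat g\|^2\le2r(\|g\|^2+2/n)$. Define
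$$\Psi_k=A_k\big(F(w_k)-F(w_*)\big)+\tfrac12\|z_k-w_*\|^2.$$
Since $\ell$ is affine and lies below $F$,
$$A_k\ell(y)\le A_{k-1}F(w_{k-1})+\alpha_kF(w_*)+\alpha_k\langle g,z_{k-1}-w_*\rangle.$$
It follows that
$$\mathbb E[\Psi_k-\Psi_{k-1}]\le A_k\mathbb E[F(w_k)-\ell(y)]+r\alpha_k^2\big(\mathbb E\|g\|^2+2/n\big)\le CA_k\eta\beta.$$
The last step uses Lemma 4 and $r\alpha_k^2\le A_k\eta/16$. Summing, with $\Psi_0\le1/2$ and $A_J\ge J^2\eta/(64r)$, gives
$$\mathbb Ef(w_J)-f(w_*)\le\nu+\frac{32r}{\eta J^2}+CJ\eta\beta.$$
The first two terms are each at most $\varepsilon/3$. Since $J\eta<3$, so is the third when $n\ge C/\varepsilon$ and $m\ge C\varepsilon^{-2}\ln d$. The protocol uses $2J$ epochs of $n$ rounds. □

### C. Proof of Theorem 3(b)

Assume $M\ge11200$. Use the quadratic $F$ of Appendix B with $\rho=1-\theta$, where $\theta=1400/M$. Then $\gamma\ge1/(8\theta)\ge1$. By (F3), (F4) and rotation invariance,
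$$b^{\top}H^{-1}b\to\rho,\qquad\|w_*\|^2\to\gamma$$
in probability. The spectrum of $H$ lies in $[\theta^2/4,5]$ with probability $1-o(1)$.

Fix a small $\zeta>0$. With probability $1-o(1)$,
$$f(w):=\sqrt{2F(w)+\rho+\zeta}=\sqrt{(w-w_*)^{\top}H(w-w_*)+\zeta'}$$
for some $\zeta'\in(0,2\zeta)$. This function is convex and $G$-Lipschitz with $G=3$. With $R=2\sqrt\gamma$, we also have $R/4\le\|w_*\|\le R$.

The answers for $f$ can be computed from those for $F$, so Lemma 1 applies. If $P\le\gamma(r-1)$, then taking $\tau=1/2$ gives $\|\hat w-w_*\|\ge e^{-4}R/4$. For small $\zeta$,
$$f(\hat w)-f(w_*)\ge\frac{\theta GR}{24e^4}-\sqrt{2\zeta}>\frac{\theta GR}{1400}=\frac{GR}M$$
with probability $1-o(1)$. Success therefore requires $P>\gamma(r-1)\ge(r-1)M/11200$. Rescaling gives arbitrary $G$ and $R$. □
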